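# PIECEWISE LINEAR APPROXIMATION ON FREE TRIANGULATIONS: A JACKSON ESTIMATE BY MONGE–AMPÈRE MASS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $E\subset\mathbb R^2$ be a polygonal domain with $m$ sides, and let $f\in C^2(E)$ vanish on $\partial E$. We prove that for every $n\ge Cm$ there is a triangulation of $E$ with at most $n$ triangles whose linear interpolant $S$ satisfies
$$\|f-S\|_\infty\le \frac Cn\Big(|E|\int_E(\det D^2f)_+\Big)^{1/2},$$
where $C$ is an absolute constant. Neither convexity nor a bound on the individual second derivatives is assumed. For general boundary values the estimate holds with additional terms involving the Lipschitz constant of $f$ and its trace. The order $n^{-1}$ is exact, and the $L_1$-norm of the determinant cannot be replaced by an $L_s$-quasi-norm with $s<1$. On the same class, the Courant elements of any one multilevel triangulation give at best the order $n^{-1/2}$. Our triangulations for different $n$ need not be nested.

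## 1. INTRODUCTION

A terrain with long ridges and valleys can be approximated by far fewer triangles if the triangles are allowed to follow these features. Karaivanov, Petrushev, and Sharpley [13] developed a theory of uniform $n$-term approximation by the Courant elements of a fixed multilevel triangulation $\mathcal T$, in which sharp angles are permitted. In [13, §6] they propose to let $\mathcal T$ depend on the function, and to measure smoothness by the infimum of their $B$-norms over all $\mathcal T$. To bound this infimum one must already know a good triangulation. The goal of the present article is to find a quantity that is computed from the function alone and guarantees that good anisotropic triangulations exist.

Let $\sigma_n(f)$ be the error of best uniform approximation to $f$ by continuous functions that are piecewise linear on some triangulation of $E$ with at most $n$ triangles. For $f\in C^2(E)$ it is known that
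$$\limsup_{n\to\infty} n\,\sigma_n(f)\le C\int_E|\det D^2f|^{1/2};\tag{1.1}$$
see [5], [7], [15]. The proof freezes the Hessian on small patches, so it applies only beyond a threshold that depends on $f$. Finding a corresponding bound for all $n$ is posed as an open problem in the introduction of [15], and the associated notion of smoothness is studied in [16].

The classical nonasymptotic bounds of order $n^{-1}$ are of two kinds. Isotropic estimates, going back to Birman and Solomyak [1], involve all second derivatives and do not register the gain from thin triangles. The theorem of Dudley [8] and of Bronshtein and Ivanov [3] needs no bound on second derivatives, but it requires convexity.

Our main result, Theorem 4.2, needs neither. Put
$$M(f):=\int_E(\det D^2f)_+ .$$
If $E$ has $m$ sides and $f\in C^2(E)$ vanishes on $\partial E$, then
$$\sigma_n(f)\le Cn^{-1}\big(|E|\,M(f)\big)^{1/2},\qquad n\ge Cm.\tag{1.2}$$
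Both sides are affine invariant. The Aleksandrov–Bakelman–Pucci principle [11, §9.1] bounds $\|f\|_\infty$ by this type of quantity, and (1.2) shows that it also controls approximation at the optimal rate. A version for general boundary values contains the rate $n^{-1}$ for convex Lipschitz functions. It gives the same rate for saddle functions in terms of their Lipschitz constant and their trace.

The proof is a coarsening argument. Call a polygon $D$ light if $|D|\int_D|\det D^2f|\le\varepsilon^2$. In a light polygon we find many long segments on which $f$ is within $C\varepsilon$ of a linear function. This is a quantitative form of the theorem of Hartman and Nirenberg [12] that surfaces of zero curvature are ruled. We use these segments to remesh $D$ with a number of triangles proportional to the number of its edges, unless $f$ has a saddle of depth about $\varepsilon$ in $D$. Such saddles are counted globally, through the local extrema of the functions $f(z)-p\cdot z$, in the spirit of Chern and Lashof [6]. The planar separator theorem [14] then converts a fine triangulation into a much smaller one, and iteration gives (1.2).

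Piecewise linear approximation with control of curvature mass has been studied by Fu and Scott [10]. Our concern is instead the number of triangles.

The article is organized as follows. Section 2 contains the definitions and basic estimates. The remeshing procedure is developed in §3, and the Jackson estimate is proved in §4. In §5 we derive consequences for elliptic equations and metric entropy, and we prove the sharpness statements. Section 6 records what remains open. A topological counting lemma is proved in the Appendix.

The letters $C,C_0,\dots$ and $c$ denote positive absolute constants, unless a dependence is indicated, as in $C(m)$. We write $z=(x,y)$, and $|A|$ is the area of a plane set or the length of a segment.

## 2. PRELIMINARIES

**2.1. Polygons and flat sets.** Throughout, $E$ is a compact connected set bounded by finitely many disjoint simple closed polygonal lines. The space $C^2(E)$ consists of restrictions of functions in $C^2(\mathbb R^2)$. Triangulations have no hanging vertices.

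A *polygon* is a bounded face of a finite straight-line plane graph without isolated vertices. It is open and connected, and it may have holes, slits, and straight angles. Its edges are counted along its boundary walks, so a slit counts twice.

A set is *$\delta$-flat* if $|f-\ell|\le\delta$ on it for some affine function $\ell$. On a $\delta$-flat segment or triangle, interpolation at the vertices has error at most $2\delta$. Let $N(\delta)$ be the least number of triangles in a triangulation of $E$ into $\delta$-flat triangles.

If $E$ is merely partitioned into $k$ triangles that are $\delta$-flat, then
$$N(\delta)\le4k.\tag{2.1}$$
Indeed, each of the at most $3k$ vertices lies inside a side of at most one triangle, and we subdivide every triangle using the vertices on its sides.

Finally, we put $\mu(A):=\int_A|\det D^2f|$. These notions are unchanged by affine maps of Jacobian $\pm1$, so any given segment may be assumed vertical.

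**2.2. Crosses.** Let $u$ be continuous. An *$\varepsilon$-cross* of $u$ is a closed strictly convex quadrilateral $a_1a_2a_3a_4$ such that, for some level $t\in\varepsilon\mathbb Z$:

- $u>t+3\varepsilon$ at $a_1,a_3$, and a path in the quadrilateral on which $u>t-2\varepsilon$ joins these two vertices;
- $u<t-3\varepsilon$ at $a_2,a_4$, and a path in the quadrilateral on which $u<t+2\varepsilon$ joins these two vertices.

**Lemma 2.1** (Counting lemma). (a) *Let $u$ be continuous on $E$ or on a closed disc, with $\nu<\infty$ points of local extremum, boundary points included. Then $u$ has at most $5(\nu-2)$ pairwise disjoint $\varepsilon$-crosses.*

(b) *If $u$ is continuous on $\mathbb R^2$ and all sets $\{u>t\}$ and $\{u<t\}$ are connected, then $u$ has no crosses.*

The proof is given in the Appendix.

For $f\in C^2(E)$ and $p\in\mathbb R^2$, let $s(p)$ be the supremum over $\varepsilon>0$ of the number of pairwise disjoint $\varepsilon$-crosses of $f(z)-p\cdot z$ in $E$. This function is lower semicontinuous. Define
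$$\mathcal K(f):=M(f)+\int_{\mathbb R^2}s(p)\,dp .$$
Let $\Lambda$ be the Euclidean Lipschitz constant of $f$ on $E$. Let $T:=\sum_e\int_e|\partial_e^2f|$, where $e$ runs over the sides of $E$ and $\partial_e$ is the tangential derivative.

**Lemma 2.2.** *Let $E$ have $m$ sides and let $f\in C^2(E)$. Then*
$$\mu(E)\le\mathcal K(f)\le6M(f)+10\Lambda T+5\pi m\Lambda^2 .$$
*If $f=0$ on $\partial E$, then $\mathcal K(f)\le6M(f)$.*

*Proof.* For almost every $p$, the critical points of $u(z):=f(z)-p\cdot z$ are nondegenerate. By the area formula for $\nabla f$, the number of interior local extrema has integral $M(f)$ with respect to $p$, and the number of saddles has integral $\mu(E)-M(f)$. For small $\varepsilon$ the saddles lie in disjoint $\varepsilon$-crosses. Hence $\mu(E)\le\mathcal K(f)$.

Extend $f$ to $\mathbb R^2$ with Lipschitz constant $\Lambda$. If $|p|>\Lambda$, then $u$ decreases at a uniformly positive rate in the direction $p$. Its superlevel and sublevel sets are therefore connected, and $s(p)=0$. The number of local extrema inside a side $e$, integrated over $|p|\le\Lambda$, is at most $2\Lambda\int_e|\partial_e^2f|$. The vertices contribute at most $\pi m\Lambda^2$. Lemma 2.1(a) now gives the general bound.

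If $f=0$ on $\partial E$, extend $f$ by zero to a large disc, and let $p$ be orthogonal to no side of $E$. Then $u$ has no local extremum inside a side. It has none at a corner either, because $\nabla f=0$ there. Outside $E$ it has exactly two. Thus $\int s\le5M(f)$. $\square$

**2.3. Light polygons.** From here to the end of §3, we assume that $f\in C^\infty(\mathbb R^2)$, that $\varepsilon>0$, and that $D$ is a *light* polygon:
$$|D|\,\mu(D)\le\varepsilon^2 .\tag{2.2}$$

For a convex body $K$, put $\Pi(K,h):=\{p:|p\cdot(z-z')|<h\text{ for all }z,z'\in K\}$. Then
$$|\Pi(K,h)|\ge h^2/|K|.\tag{2.3}$$
Indeed, $K$ lies in a parallelogram of area at most $2|K|$, and for a parallelogram of area $A$ the left side equals $2h^2/A$. The next lemma is the usual Aleksandrov argument.

**Lemma 2.3.** *Let $R$ be an open subset of a convex body $K\subset\overline D$, and let $v=\pm(f-\ell)$ with $\ell$ affine. Then $\sup_Rv\le\max_{\partial R}v+\varepsilon$.*

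*Proof.* Suppose that $v$ exceeds its boundary maximum by $h>0$. For $p\in\Pi(K,h)$, the function $v-p\cdot z$ has a maximum in $R$. Hence $\Pi(K,h)\subset\nabla v(R)$, and $h^2/|D|\le\mu(D)$. $\square$

**2.4. Level arcs.** Write $g:=f_y$ and $u_q:=f-qy$. A *level arc* is a compact simple arc in a regular level set $\{g=q\}$. Put
$$\kappa(q):=\int_{D\cap\{g=q\}}|df_x| .$$
The coarea formula gives
$$\int_{\mathbb R}\kappa(q)\,dq=\mu(D).\tag{2.4}$$

We call $q$ *generic* if it is a regular value of $g$, and its level set is transversal to the finitely many lines under discussion and avoids the vertices under discussion. Almost every $q$ is generic.

Along a level arc, $du_q=f_x\,dx$. Suppose that a level arc $\gamma$ joins two points $z,z'$ of the axis $x=0$ and lies in $|x|\le d$. Integration by parts gives
$$|u_q(z)-u_q(z')|=\Big|\int_\gamma x\,df_x\Big|\le d\int_\gamma|df_x| .\tag{2.5}$$

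**Lemma 2.4.** *Let $q$ be generic, and let $y_1<\dots<y_{2k}$ be consecutive zeros of $g(0,\cdot)-q$. Suppose that they are joined in pairs by disjoint level arcs $\gamma$ with interiors in $0<x\le d$. Then*
$$\sum_{i=1}^k\int_{y_{2i-1}}^{y_{2i}}|g(0,y)-q|\,dy\le d\sum_\gamma\int_\gamma|df_x| .$$

*Proof.* The function $g-q$ has the same sign on all these intervals, so the left side equals $|\sum_j(-1)^ju_q(0,y_j)|$. Since the arcs do not cross, each joins an odd index to an even one. Apply (2.5). $\square$

The following lemma produces straight segments from curved level arcs.

**Lemma 2.5.** *Let $\gamma$ be a level arc of level $q$ whose convex hull $K$ lies in $\overline D$. Let $L$ be the length of the projection of $\gamma$ onto the $x$-axis, and suppose that $L\int_\gamma|df_x|\le\varepsilon$. Then $|f-\ell|\le4\varepsilon$ on $K$ for an affine function $\ell$ with $\ell_y=q$.*

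*Proof.* Let $\ell$ be the linear Taylor polynomial of $f$ at the initial point of $\gamma$, and put $v:=f-\ell$. On $\gamma$ we have $v_y=0$ and $L|v_x|\le\varepsilon$. At a point of $\gamma$ with abscissa $x_1$, we have $v=\int(x_1-x)\,df_x$, the integral being taken up to that point. Hence $|v|\le\varepsilon$ on $\gamma$. If $K$ is a segment, we are done.

Otherwise, each component $\sigma$ of $\partial K\setminus\gamma$ is a segment with ends on $\gamma$. Together with a subarc of $\gamma$ it bounds a Jordan domain in $K$. Choose affine coordinates $(\xi,\eta)$ of Jacobian $\pm1$ in which $\sigma=\{0\}\times(0,1)$ and $\xi\ge0$ on $K$. Then $\xi\le2|K|$ on $K$.

The function $w:=v_\eta$ is the derivative of $v$ along the vector joining the ends of $\sigma$. Therefore $|w|\le L|v_x|\le\varepsilon$ on $\gamma$. For generic $q'$ with $|q'|>\varepsilon$, the curves $\{w=q'\}$ entering the Jordan domain through $\sigma$ cannot meet $\gamma$, so they return to $\sigma$. Apply Lemma 2.4 to $v$ in the new coordinates, and integrate over $|q'|>\varepsilon$ using (2.4). This gives
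$$\tfrac12\int_0^1(|w(0,\eta)|-\varepsilon)_+^2\,d\eta\le2|K|\,\mu(D)\le2\varepsilon^2 .$$
Thus $\int_0^1|w(0,\eta)|\,d\eta\le3\varepsilon$. Since $|v|\le\varepsilon$ at both ends of $\sigma$, we get $|v|\le3\varepsilon$ on $\sigma$, and hence on all of $\partial K$. Lemma 2.3 completes the proof. $\square$

## 3. REMESHING A LIGHT POLYGON

For a continuous function $v$ on a closed strictly convex quadrilateral $Q=a_1a_2a_3a_4$, put
$$t^*(v):=\sup_{\gamma:\,a_1\to a_3}\ \min_\gamma v=\inf_{\gamma:\,a_2\to a_4}\ \max_\gamma v,$$
where the paths lie in $Q$. The equality is the standard duality of crossings in a disc. Clearly $t^*$ is continuous in the uniform norm.

We call $Q$ *twisted* if, for some affine $\ell$ and some cyclic labeling of the vertices, $v=f-\ell$ satisfies
$$v(a_1),v(a_3)\ge5\varepsilon,\qquad v(a_2),v(a_4)\le-5\varepsilon,\qquad t^*(v)=0.\tag{3.1}$$
**Throughout this section, $D$ is light and contains no twisted quadrilateral.**

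A segment will be called simply *flat* if it is $6\varepsilon$-flat. Let $k(I)$ be the least number of flat pieces into which a segment $I$ can be divided. In a minimal division, the union of any $j$ consecutive pieces has $k=j$.

• **Description of the procedure.** Suppose that all edges of $D$ are flat.

**Step 1.** (*Remove the holes.*) Join the boundary components by paths consisting of a bounded number of flat segments.

**Step 2.** (*Reduce the number of edges.*) Make balanced cuts along such paths until every part has a bounded number of edges.

**Step 3.** (*Cut into convex parts.*) Draw diagonals in each part. They turn out to be nearly flat after a bounded number of subdivisions.

**Step 4.** (*Triangulate.*) Cut each convex part into quadrilaterals along chords of level arcs and vertical segments. Then choose the right diagonal in each quadrilateral.

We justify these steps starting from the last one.

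**3.1. Convex polygons.**

**Lemma 3.1.** *Let $Q$ be a convex quadrilateral, possibly degenerating to a triangle, whose interior lies in $D$. If its four sides are $\delta$-flat, where $\delta\ge\varepsilon$, then $Q$ can be divided into at most two $23\delta$-flat triangles.*

*Proof.* By approximation from inside, we may assume that $Q=a_1a_2a_3a_4$ is strictly convex and contained in $D$. Let $\ell_j$ interpolate $f$ at $a_j$ and its two neighbors. Label the vertices so that the two piecewise linear interpolants are
$$S^+=\min(\ell_2,\ell_4)\ \ge\ S^-=\max(\ell_1,\ell_3).$$
Let $H$ be the maximum of $S^+-S^-$, which is attained where the diagonals meet. On $\partial Q$ we have $|f-S^\pm|\le2\delta$, so Lemma 2.3 yields
$$S^--3\delta\le f\le S^++3\delta\quad\text{on }Q.\tag{3.2}$$
If $H\le20\delta$, this proves the lemma.

Let $H>20\delta$, and put $\ell^+:=(\ell_2+\ell_4)/2$ and $\ell^-:=(\ell_1+\ell_3)/2$. The function $\ell^+-f$ vanishes at $a_1,a_3$ and is at least $H/2$ at $a_2,a_4$. Likewise, $f-\ell^-$ vanishes at $a_2,a_4$ and is at least $H/2$ at $a_1,a_3$. Therefore each function
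$$v_\theta:=f-(1-\theta)(\ell^+-5\varepsilon)-\theta(\ell^-+5\varepsilon),\qquad0\le\theta\le1,$$
satisfies the vertex conditions in (3.1). As $Q$ is not twisted, $t^*(v_\theta)$ has constant sign. By symmetry we may assume that it is positive.

Taking $\theta=0$, we obtain a simple path through $Q$ from $a_1$ to $a_3$ on which $(f-\ell_2)+(f-\ell_4)>-10\varepsilon$. By (3.2), both summands are at least $-13\delta$ there. Lemma 2.3 gives $f\ge\ell_2-14\delta$ on the side of the path containing $a_2$, and $f\ge\ell_4-14\delta$ on the other side. Hence $|f-S^+|\le14\delta$ on $Q$. $\square$

For the next lemma, let $X_1,X_2\subset D$ be convex polygons on opposite sides of a vertical line. Let $V$ be a segment common to their boundaries, with interior in $D$. Gluing their closures along $V$ gives a topological disc $X$. Let $L$ be its width in the $x$-direction, so that $|V|L\le2|D|$.

We call $q$ *cheap* if it is generic and $L\kappa(q)\le\varepsilon$. A generic level set of $g$ in $X$ consists of finitely many closed curves and arcs with ends on $\partial X$. We call such an arc *spanning* if it separates the ends of $V$.

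A function $u$ on an interval is *$\delta$-monotone* if one of the functions $\pm u$ never increases by more than $\delta$ from a point to a later point.

**Lemma 3.2.** *Let $I\subset V$ be a segment.*

(a) *If $q$ is cheap and no spanning arc of level $q$ meets the interior of $I$, then $u_q$ is $\varepsilon$-monotone on $I$.*

(b) *If $u_q$ is $\delta$-monotone on $I$ for almost every cheap $q$, then $I$ is $(\delta+\varepsilon)$-flat.*

*Proof.* (a) The spanning arcs of level $q$ divide $X$ into strips, and the interior of $I$ lies in one strip $\Sigma$. Every other level curve in $\Sigma$ cuts off a region that contains neither an end of $V$ nor a spanning arc. After these regions are removed, the rest of $\Sigma$ is connected. Thus $g-q$ has one sign there, say negative.

It follows that the endpoints of the intervals forming $V\cap\Sigma\cap\{g>q\}$ are exactly the points at which the nonspanning curves in $\Sigma$ cross $V$. Each of these curves crosses $V$ an even number of times, in alternating directions. Its tangent is $(g_y,-g_x)$, so upper and lower endpoints alternate along it. Pairing consecutive crossings and using (2.5), we obtain
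$$\int_{V\cap\Sigma}(g-q)_+\,dy\le L\kappa(q)\le\varepsilon .$$

(b) By (2.2) and (2.4), the values that are not cheap have measure at most $L\mu(D)/\varepsilon\le2\varepsilon/|V|$. Hence we may use a cheap $q$ within $2\varepsilon/|I|$ of the mean of $g$ on $I$. The values of $u_q$ at the ends of $I$ then differ by at most $2\varepsilon$, so its oscillation on $I$ is at most $2\delta+2\varepsilon$. $\square$

**Lemma 3.3.** *Let $P\subset D$ be a convex polygon with $m$ edges, all $\delta$-flat, where $\delta\ge18\varepsilon$. Then $P$ can be partitioned into at most $C(m)$ triangles that are $23\delta$-flat.*

*Proof.* Define cheap values using the width of $P$. For every level arc in $P$ of cheap level with ends on $\partial P$, draw the chord joining its ends. These chords are $4\varepsilon$-flat by Lemma 2.5. They do not cross, because the arcs are disjoint.

For each pair of noncollinear edges, take the closed convex hull of the chords joining them, if there are any. This is a possibly degenerate quadrilateral, with two sides in those edges and two sides that are limits of chords. These quadrilaterals have disjoint interiors, and Lemma 3.1 applies to them. The rest of $P$ consists of at most $C(m)$ convex polygons $P'$. Each has at most $C(m)$ edges, all $\delta$-flat, and meets none of the chords.

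Let $I$ be a vertical chord of $P'$, and let $V\supset I$ be the corresponding chord of $P$. Let $q$ be cheap and generic for $V$ as well. If $\gamma$ is a spanning arc of level $q$, then $u_q$ oscillates by at most $8\varepsilon$ on the interval $V\cap\operatorname{conv}\gamma$. This interval contains a point of the chord of $\gamma$, and that point is not interior to $I$. So if the interval meets the interior of $I$, it contains an end of $I$.

Thus $I$ consists of two end parts, on each of which $u_q$ oscillates by at most $8\varepsilon$, and a middle part to which Lemma 3.2(a) applies. Hence $u_q$ is $17\varepsilon$-monotone on $I$, and $I$ is $18\varepsilon$-flat. By a limit, the same holds for a vertical side of $P'$. The vertical lines through the vertices of $P'$ therefore divide it into trapezoids and triangles with $\delta$-flat sides. Apply Lemma 3.1 again. $\square$

**3.2. Paths to the boundary.** Let $P\subset D$ be a polygon. Let $I$ be a segment of the axis $x=0$ such that $P$ contains the right half of a small disc about each interior point of $I$. Put $B:=\partial P\cap\{x>0\}$.

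An *exit path* from $I$ is a simple path from an interior point of $I$ to $B$ that otherwise lies in $P\cap\{x>0\}$. An *exit* is an exit path consisting of one flat segment. Exits to the left are defined symmetrically.

**Lemma 3.4.** (a) *If $P$ is convex and $k(I)\ge5$, then $I$ has an exit.*

(b) *If $P$ has at most $m$ vertices and $k(I)\ge5(m+1)$, then $I$ has an exit.*

(c) *If $k(I)\ge5$, then $I$ has an exit path consisting of at most seven flat segments.*

*Proof.* We first study a segment $I$ that has no exit. Points of $I$ are identified with their ordinates.

*Arcs.* Let $z$ be an interior point of $I$ for which $q=g(z)$ is generic. Follow the level curve from $z$ into $x>0$ until it returns to the axis, reaches the line $x=\varepsilon/\kappa(q)$, or hits $B$. Denote this arc by $\gamma_z$.

The convex hull of $\gamma_z$ misses $B$. Otherwise there would be a shortest initial subarc whose hull meets $B$. That hull would lie in $\overline P$ and be $4\varepsilon$-flat by Lemma 2.5, so it would contain an exit. Consequently $\gamma_z$ ends in one of the first two ways, and its hull is a $4\varepsilon$-flat subset of $\overline P$.

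Let $d(z):=\max_{\gamma_z}x$. For $0<t\le d(z)$, let $z_t$ be the first point of $\gamma_z$ with abscissa $t$. Since level curves do not cross, the points $z_t$ are ordered in the same way as the points $z$.

*Forks.* We say that a vertex $w$ of $P$, with abscissa $t>0$, *forks* $I$ if it lies between $z_t$ and $z'_t$ for some $z,z'\in I$. By the ordering just noted, one vertex cannot fork two nonoverlapping segments that have no exits.

Suppose that a trapezoid $zz_tz'_tz'$ meets $B$. Its top and bottom miss $B$, and its left side is at a positive distance from $B$. Hence one of the leftmost points of $B$ in it is a vertex $w$, with abscissa $t'$, say. The hull of $\gamma_z$ is convex, misses $w$, and contains both $z_{t'}$ and the side $zz_t$. The same holds for $z'$. Therefore $w$ lies between $z_{t'}$ and $z'_{t'}$, so it forks $I$.

*Claim: if $I$ has no exit and is not forked, then $k(I)\le4$.*

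In this case all the trapezoids above lie in $\overline P$. Let $J_t$ be the smallest interval containing $\{z:d(z)\ge t\}$. The section of $P$ at abscissa $t/2$ has length at least $|J_t|/2$, so $\int_0^\infty|J_t|\,dt\le4|D|$. Define on $I$
$$\phi(y):=|D|/|I|+\sup\{t:y\in J_t\},\qquad\sup\emptyset:=0 .$$
This function is positive, it is first nondecreasing and then nonincreasing, and
$$\int_I\phi\,dy\le5|D| .\tag{3.3}$$

If $\gamma_z$ returns to the axis at or beyond an end of $I$, then the part of $I$ between $z$ and that end is flat. Taking the extreme such $z$, or their limits, we remove two flat end pieces from $I$. Every returning arc that starts in the remaining open interval ends in the interior of $I$. Divide the remaining interval into two parts on which $\phi$ is monotone. It suffices to show that each part $I'$ is flat.

For generic $q$, the set
$$A(q):=\{y\in I':\phi(y)\kappa(q)<\varepsilon\}$$
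is an interval. Since $d\le\phi$, every arc $\gamma_z$ of level $q$ starting in $A(q)$ returns to the axis. Consider the maximal intervals $U$ spanned by these arcs. They are pairwise disjoint.

If $U$ is spanned by $\gamma_z$, then all zeros of $g-q$ in $U$ are paired by $\gamma_z$ and the arcs that it encloses. Moreover, $\phi\ge d(z)$ on $U$, because both ends of $U$ belong to $J_{d(z)}$. Apply Lemma 2.4 once to all the zeros in $U$ and once to the interior ones. Summing over $U$ gives
$$\sum_U\int_U\frac{|g-q|}\phi\,dy\le2\kappa(q).$$
Each $U$ contains an even number of zeros, so $g-q$ has one sign on the rest of $A(q)$. Hence, up to a null set, $\mathbb R$ splits into measurable sets $Z_+$ and $Z_-$ such that
$$\int_{A(q)}\frac{(g-q)_\pm}{\phi}\,dy\le2\kappa(q),\qquad q\in Z_\pm .\tag{3.4}$$

For $y\in I'$ put
$$W(y):=\{q\in Z_+:q<g(y)\}\cup\{q\in Z_-:q>g(y)\},$$
and let $e(y)$ be its measure. Let $\omega(y)$ be the measure of $\{q\in W(y):y\in A(q)\}$. By (2.4) and Chebyshev's inequality,
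$$e(y)\le\omega(y)+\mu(D)\phi(y)/\varepsilon .$$
The integral of $|g(y)-q|$ over a set of values $q$ of measure $\omega$ is at least $\omega^2/4$. Integrating (3.4) in $q$ therefore gives $\int_{I'}\omega^2/\phi\le8\mu(D)$. By the Cauchy–Schwarz inequality, (3.3), and (2.2),
$$\int_{I'}e\,dy\le(\sqrt{40}+5)\,\varepsilon<12\varepsilon .$$

Almost every $q$ between $g(y)$ and $g(y')$ belongs to $W(y)\cup W(y')$. Thus the intervals $[g(y)-e(y),g(y)+e(y)]$ meet pairwise, and so they have a common point $q_0$. It follows that $\int_{I'}|g-q_0|\,dy\le12\varepsilon$. Hence $I'$ is flat, and the claim is proved.

*Conclusion.* A vertex of a convex polygon cannot lie between two of its interior points, so (a) follows from the claim.

For (b), choose $m+1$ nonoverlapping subsegments of $I$, each with $k=5$. If none had an exit, they would be forked by $m+1$ different vertices.

For (c), we may assume that $I$ has no exit, so that it is forked. Cut the corresponding trapezoid vertically at a leftmost point $w$ of $B$ in it. We obtain an open trapezoid $P'\subset P$ with flat top and bottom, with its left side in $I$, and with $w$ on its right side. Let $J$ be the part of the right side above $w$.

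If $k(J)\le5$, follow the top of $P'$ and then $J$. Otherwise apply (a) in $P'$, toward the left, to the first five pieces of a minimal division of $J$. The resulting exit ends on the left side, the top, or the bottom of $P'$. In each case we obtain a path of at most seven flat segments from $I$ to $w$. We stop it at its first point in $B$. $\square$

**3.3. Polygons with few edges.**

**Lemma 3.5.** *Let $F\subset D$ be a simply connected polygon with at most $m$ edges, all flat. Then $F$ can be partitioned into at most $C(m)$ triangles that are $9522\varepsilon$-flat.*

*Proof.* Let $k^*(I)\le k(I)$ be the least number of $414\varepsilon$-flat pieces of a segment $I$; here $414=23\cdot18$. We show that
$$k^*(V)\le C(m)\tag{3.5}$$
for every diagonal $V$ of $F$. The lemma then follows by triangulating $F$ by diagonals and applying Lemma 3.3, with $\delta=414\varepsilon$, to each triangle with its sides subdivided.

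Make $V$ vertical. It is an edge of two simply connected polygons $X_1,X_2$, adjacent to it from the left and from the right. All their other edges are flat.

*Reduction to convex $X_1,X_2$.* Suppose that together they have $\rho>0$ angles greater than $\pi$. Choose a point dividing $V$ into two parts, each with $k^*\ge\lfloor k^*(V)/2\rfloor$. Unless (3.5) already holds, Lemma 3.4(b) provides exits into $X_1$ and into $X_2$ that start within $C(m)$ flat pieces of this point.

The exits cut $X_1,X_2$ into an upper pair and a lower pair of polygons. No new angle greater than $\pi$ is created, and each old one survives in at most one polygon. So one of the pairs has at most $\rho/2$ such angles. Retain this pair, and replace $V$ by its common segment. The part of the axis between the starting points of the exits is treated as at most $C(m)$ flat edges.

The new segment has $k^*\ge k^*(V)/2-C(m)$. After at most $C(m)$ repetitions both polygons are convex, and they still have at most $C(m)$ edges. It therefore suffices to prove (3.5) in that case.

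*The convex case.* We are now in the setting of Lemma 3.2, and we may assume that $k(V)>12$. Take a minimal division of $V$ into flat pieces. The union of the third and fourth pieces is not flat. By Lemma 3.2 it meets a spanning arc $\gamma$ of cheap level, at a point $z$.

Let a subarc $\Gamma$ of $\gamma$ grow continuously from $z$ in both directions. The section of $\operatorname{conv}\Gamma$ by the line of $V$ varies continuously. As long as this section lies in $V$, the convexity of $X_1$ and $X_2$ gives $\operatorname{conv}\Gamma\subset\overline X_1\cup\overline X_2$, and so the section is flat by Lemma 2.5. A flat section cannot contain the first two pieces, nor the fifth and sixth. It thus remains in the interior of the union of the first six pieces until $\Gamma=\gamma$.

Consequently the chord of $\gamma$ is a flat segment that cuts across $X$ and meets $V$ within its first six pieces. In the same way we find such a chord meeting $V$ within its last six pieces.

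The only possible angles of $X$ greater than $\pi$ are at the ends of $V$, and the two chords cut these ends off. The part of $X$ containing the middle of $V$ is therefore convex, with at most $C(m)$ edges, all flat. By Lemma 3.3 it is a union of at most $C(m)$ triangles that are $414\varepsilon$-flat. Hence $k^*(V)\le C(m)+12$. $\square$

**3.4. General polygons.** We now carry out Steps 1 and 2.

**Theorem 3.6.** *Let $f\in C^\infty(\mathbb R^2)$. Let $D$ be a polygon that satisfies (2.2), contains no twisted quadrilateral, and has $m$ edges, all $6\varepsilon$-flat. Then $D$ can be partitioned into at most $Cm$ triangles that are $9522\varepsilon$-flat.*

*Proof. Step 1.* Suppose that $D$ has an inner boundary component. Choose coordinates in which all vertices have different abscissas. From the rightmost vertex of that component, draw the maximal upward segment $V$ in $D$.

If $k(V)\le5$, add $V$ to the boundary. Otherwise apply Lemma 3.4(c) to the first five pieces of $V$, and add the exit path together with the part of $V$ below its starting point. In either case, at most twelve flat segments join two different boundary components. After at most $m$ such operations we have a simply connected polygon with at most $Cm$ edges, all flat.

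*Step 2.* Let $F$ be a simply connected polygon with $m_F\ge4$ flat edges. View it as a disc, and assign length one to each edge of its boundary walk. There is a diagonal $V$ that leaves boundary length at most $2m_F/3$ on either side. This is the polygon cutting theorem [4], obtained from a balanced edge of the dual tree of a triangulation. Make $V$ vertical.

Group the pieces of a minimal division of $V$, from the bottom, into segments $I_1,\dots,I_h$ of five pieces each; the last may have fewer. For $1\le i<h$, let $H_i$ be the union of $I_i$ and two exit paths from Lemma 3.4(c), one to each side. Let $\beta_i$ be the length of the boundary arc that joins the ends of these paths and passes through the bottom of $V$.

Let $H_0$ be the bottom point of $V$, and put $H_h:=I_h$, $\beta_0:=0$, and $\beta_h:=m_F$. Choose $i$ with
$$\beta_i\le m_F/2<\beta_{i+1},$$
and cut $F$ along the connected set $H_i\cup H_{i+1}$.

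The points at which this set is attached divide the boundary into arcs. An arc through the bottom or the top of $V$ has length at most $m_F/2$, by the choice of $i$. Every other arc lies on one side of $V$, so it has length at most $2m_F/3$. Since the cutting set is connected, each new polygon is simply connected and borders on at most one of these arcs.

Hence, for an absolute constant $C_0$, there are at most $C_0$ new polygons, each has at most $2m_F/3+C_0$ edges, and together they have at most $m_F+C_0$ edges. All these edges are flat.

If $m_F\ge3C_0+3$, the cut lowers the sum $\sum_F(m_F-C_0-1)_+$ by at least one. Indeed, if two or more new polygons contribute to the sum, this follows from the bound on the total number of edges. Otherwise it follows from the individual bound. So after at most $Cm$ cuts we have at most $Cm$ polygons, each with fewer than $3C_0+3$ edges. Lemma 3.5 applies to each of them. $\square$

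## 4. THE JACKSON ESTIMATE

We return to $f\in C^2(E)$, where $E$ has $m$ sides. Let $\operatorname{Var}f$ be the total variation of $f$ along $\partial E$, and put
$$\mathcal B(f):=\operatorname{Var}f+\big(|E|\,\mathcal K(f)\big)^{1/2}.$$

We use the separator theorem of Lipton and Tarjan [14] in the following form. For every $r\ge1$, one can delete at most $CN/\sqrt r$ vertices from a planar graph with $N$ vertices so that each remaining component has at most $r$ vertices.

**Lemma 4.1** (Coarsening). *Let $K:=10^4$. For all $\varepsilon>0$ and $r\ge1$,*
$$N(K\varepsilon)\le C_1\Big(\frac{N(\varepsilon)}{\sqrt r}+m+\frac{r\,\mathcal B(f)}\varepsilon\Big).\tag{4.1}$$

*Proof.* Take a triangulation into $N(\varepsilon)$ triangles that are $\varepsilon$-flat, and apply the separator theorem to its dual graph. Removing the corresponding closed triangles from the interior of $E$ leaves polygons $D$, each made of at most $r$ triangles.

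Divide $\partial E$ into at most $m+\operatorname{Var}f/\varepsilon$ segments that are $\varepsilon$-flat, and subdivide them at the vertices of the removed triangles. With this subdivision of $\partial E$, all edges of the polygons $D$ are $\varepsilon$-flat. Their total number is at most
$$C\big(N(\varepsilon)/\sqrt r+m+\operatorname{Var}f/\varepsilon\big).\tag{4.2}$$

Call $D$ *heavy* if $|D|\mu(D)\ge\varepsilon^2$. By the Cauchy–Schwarz inequality and Lemma 2.2, the number of heavy polygons is at most
$$\varepsilon^{-1}\sum_D\big(|D|\mu(D)\big)^{1/2}\le\varepsilon^{-1}\big(|E|\,\mathcal K(f)\big)^{1/2}.$$
Choose $\tilde f\in C^\infty(\mathbb R^2)$ so close to $f$ in $C^2(E)$ that $|f-\tilde f|\le\varepsilon/4$ on $E$ and all the other polygons are light for $\tilde f$.

Suppose that $h$ of the polygons contain a quadrilateral that is twisted for $\tilde f$. Select one such quadrilateral $Q_j$ in each, with its affine function $\ell_j$ from (3.1). Let $p\in\nabla\ell_j+\Pi(Q_j,\varepsilon)$. For a suitable $t\in\varepsilon\mathbb Z$, the functions $f-p\cdot z$ and $t+\tilde f-\ell_j$ differ by at most $5\varepsilon/4$ on $Q_j$. By (3.1), $Q_j$ is then an $\varepsilon$-cross of $f-p\cdot z$.

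The $Q_j$ are disjoint, so (2.3) gives $\sum_j\varepsilon^2/|Q_j|\le\int s(p)\,dp$. Consequently
$$h\le\Big(\sum_j|Q_j|\Big)^{1/2}\Big(\sum_j|Q_j|^{-1}\Big)^{1/2}\le\varepsilon^{-1}\big(|E|\,\mathcal K(f)\big)^{1/2}.$$

Keep the removed triangles. Keep also the original triangles in the heavy polygons and in these $h$ polygons; there are at most $2r\mathcal B(f)/\varepsilon$ of them. Remesh every other polygon by Theorem 3.6, applied to $\tilde f$. The new triangles are $K\varepsilon$-flat for $f$, and their number is at most a constant times (4.2). Now (2.1) gives (4.1). $\square$

**Theorem 4.2** (Jackson estimate). *There is an absolute constant $C$ with the following property. Let $E$ have $m$ sides, let $f\in C^2(E)$, and let $n\ge Cm$.*

(a) *If $f=0$ on $\partial E$, then*
$$\sigma_n(f)\le\frac Cn\Big(|E|\int_E(\det D^2f)_+\Big)^{1/2}.$$

(b) *In general, with $\Lambda$ and $T$ as in §2.2,*
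$$\sigma_n(f)\le\frac Cn\Big(\Lambda\operatorname{length}(\partial E)+|E|^{1/2}\big(M(f)+\Lambda T+m\Lambda^2\big)^{1/2}\Big).$$

*In both cases the bound is achieved by interpolation at the vertices of a triangulation with at most $n$ triangles.*

*Proof.* Fix the absolute constant $r$ so that $C_1/\sqrt r\le1/(2K)$. Then (4.1) gives
$$N(\varepsilon)\le\frac{N(\varepsilon/K)}{2K}+C\Big(m+\frac{\mathcal B(f)}\varepsilon\Big).$$
After $j$ iterations,
$$N(\varepsilon)\le\frac{N(\varepsilon K^{-j})}{(2K)^j}+C\sum_{i<j}\Big(\frac m{(2K)^i}+\frac{\mathcal B(f)}{2^i\varepsilon}\Big).$$
Since $f\in C^2(E)$, uniform refinement gives $N(\delta)\le C(f,E)(1+1/\delta)$. The first term therefore tends to zero as $j\to\infty$, and
$$N(\varepsilon)\le C_2\big(m+\mathcal B(f)/\varepsilon\big),\qquad\varepsilon>0.$$

Let $n\ge2C_2m$. If $\mathcal B(f)>0$, take $\varepsilon=2C_2\mathcal B(f)/n$. Then $N(\varepsilon)\le n$, and the interpolant has error at most $4C_2\mathcal B(f)/n$. Lemma 2.2 and the inequality $\operatorname{Var}f\le\Lambda\operatorname{length}(\partial E)$ give (a) and (b).

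If $\mathcal B(f)=0$, then $\varepsilon$ may be taken arbitrarily small, which suffices unless the asserted bound is zero. In that case $f$ is constant. For (b) this is clear. For (a), if $f\neq0$, then $f-p\cdot z$ has an interior extremum for all small $p$, so that $M(f)>0$. $\square$

*Remark 4.3.* If $E$ and $f$ are convex, then $M(f)\le\pi\Lambda^2$ and $T\le2m\Lambda$. Part (b) then gives $\sigma_n(f)\le C(E)\Lambda/n$, the rate of [3] and [8]. If instead $\det D^2f\le0$ on $E$, then $M(f)=0$, and the bound involves no second derivatives in the interior.

## 5. CONSEQUENCES AND SHARPNESS

We first apply the estimate to elliptic equations. No bound on the ellipticity ratio and no regularity of the coefficients enter the result.

**Corollary 5.1.** *Let $u\in C^2(E)$ vanish on $\partial E$ and satisfy $\operatorname{tr}(AD^2u)=h$ almost everywhere, where $A$ is a measurable field of positive definite symmetric matrices. If $E$ has $m$ sides, then*
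$$\sigma_n(u)\le Cn^{-1}|E|^{1/2}\,\big\|h/\sqrt{\det A}\,\big\|_{L_2(E)},\qquad n\ge Cm .$$

*Proof.* The eigenvalues of $AD^2u$ are real, so $4\det A\,\det D^2u\le h^2$. Apply Theorem 4.2(a). $\square$

For the rest of this section $E=[0,1]^2$. Let $\mathcal U$ be the class of $C^2$ functions with compact support in the interior of $E$ and with $M(f)\le1$. Up to a logarithm, this class has the metric entropy that Bronshtein [2] found for convex Lipschitz functions.

**Corollary 5.2.** *For small $\varepsilon>0$, the $\varepsilon$-entropy of $\mathcal U$ in $C(E)$ lies between $c\varepsilon^{-1}$ and $C\varepsilon^{-1}\log(1/\varepsilon)$.*

*Proof.* Let $f$ be smooth and compactly supported in the interior of $E$. All regular level curves of $f_y$ with $q\ne0$ are closed. Lemma 2.4, whose proof does not use (2.2), and (2.4) give $\int f_y^2\,dy\le C\mu(E)$ on each vertical line. The same holds in every direction. By mollification and Lemma 2.2, every $f\in\mathcal U$ therefore satisfies $|f(z)-f(z')|\le C|z-z'|^{1/2}$.

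Choose an interpolant of $f$ with error at most $\varepsilon$ on at most $C/\varepsilon$ triangles. For each triangle, record its vertices to accuracy $\varepsilon^2$ and the values there to accuracy $\varepsilon$. This takes $C\varepsilon^{-1}\log(1/\varepsilon)$ bits. If two functions have the same record, compare them at points with equal barycentric coordinates in corresponding triangles. The Hölder estimate shows that they differ by at most $C\varepsilon$.

For the lower bound, use the $2^{k^2}$ functions $\sum_j\pm ck^{-2}\psi(kz-j)$, $j\in\{0,\dots,k-1\}^2$, where $\psi$ is a fixed nonzero smooth bump in the open square. They belong to $\mathcal U$ and are separated by a constant multiple of $k^{-2}$. $\square$

As in [13], let $\sigma_n(f,\mathcal T)_\infty$ be the error of best uniform approximation by linear combinations of $n$ Courant elements of a multilevel triangulation $\mathcal T$.

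**Theorem 5.3.** (a) *If $f\in C^2(E)$ vanishes on $\partial E$ and $f\ne0$, then $\liminf n\,\sigma_n(f)>0$.*

(b) *For every $n\ge2$ there are smooth functions $f_j$, compactly supported in the interior of $E$, such that $\inf_j\sigma_n(f_j)>0$ and $\int_E|\det D^2f_j|^s\to0$ for all $0<s<1$.*

(c) *For every multilevel triangulation $\mathcal T$ of $E$ in the sense of* [13, §2.1],
$$\sup_{f\in\mathcal U}\sigma_n(f,\mathcal T)_\infty\ge c(\mathcal T)\,n^{-1/2},\qquad n\ge1 .$$

*Proof.* (a) We saw in the proof of Theorem 4.2 that $M(f)>0$. Hence $D^2f$ is uniformly definite on some disc. A $\delta$-flat convex subset of that disc has diameter at most $C(f)\sqrt\delta$. So at least $c(f)/\delta$ such sets are needed to cover the disc.

(b) By the argument in (a), a nonzero smooth bump has $\sigma_n>0$. So does a sufficiently close piecewise linear function $f_0$ with compact support in the interior of $E$. Mollify $f_0$ at scale $1/j$. Outside discs of radius $O(1/j)$ about its vertices, the Hessian has rank at most one. Inside these discs the determinant is $O(j^2)$. The integral is therefore $O(j^{2s-2})$, while the mollifications converge uniformly to $f_0$.

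(c) Let $\chi$ be a smooth cutoff, supported in the interior of $E$ and equal to one on a smaller square. Put
$$f_1:=k^{-1}\chi\sin kx,\qquad f_2:=k^{-1}\chi\sin ky .$$
Their Hessian determinants are bounded independently of $k$, so $cf_1,cf_2\in\mathcal U$.

Suppose that both functions have $n$-term approximations with error at most $1/(4k)$. Then $f_1+f_2$ is within $1/(2k)$ of a sum of $2n$ Courant elements. By the tree decomposition in the proof of [13, Theorem 4.2], such a sum is affine on each of at most $C(\mathcal T)n$ triangles or differences of two nested triangles, and these sets cover $E$. Each difference is a union of three convex sets.

In the smaller square, $f_1+f_2$ takes the value $2/k$ at $ck^2$ or more points when $k$ is large. The segment joining any two of them contains a point where $f_1+f_2\le0$. So no convex piece contains two of these points, and $k^2\le C(\mathcal T)n$. Taking $k$ to be a sufficiently large multiple of $\sqrt n$ proves (c). $\square$

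In particular, the quantity in (1.1) cannot control $\sigma_n(f)$ for any fixed $n$. Parts (a) and (c), together with Theorem 4.2, show that the order of approximation on $\mathcal U$ is exactly $1$ for free triangulations and at most $1/2$ for every fixed hierarchy.

## 6. CONCLUDING REMARKS

Smoothness enters Theorem 4.2 only qualitatively. For any $f\in C(E)$ and $n\ge Cm$, the triangle inequality gives
$$\sigma_n(f)\le\inf_h\Big\{\|f-h\|_\infty+Cn^{-1}\big(|E|\,M(h)\big)^{1/2}\Big\},$$
where $h$ runs over the functions in $C^2(E)$ that vanish on $\partial E$. This is a counterpart of the direct estimate (4.7) of [13], and its right side refers to no triangulation. It is not a characterization: a single Courant element of height one and small support can be approximated well only by functions of large mass.

Our triangulations are produced separately for each $n$. We have not shown that they can be embedded in one locally regular multilevel triangulation, as the first step of the scheme in [13, §6] would require. We also make no claim about running time, and the constants have not been optimized.

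Two extensions seem natural. One is an estimate in the Hausdorff metric for closed surfaces in terms of area and total absolute curvature. The other is an analogue in higher dimensions, which would need new arguments, since the level arcs, the separators, and the counting lemma all rely on planarity.

## APPENDIX. COUNTING LEMMA

*Proof of Lemma 2.1.* Consider $k$ disjoint $\varepsilon$-crosses with the same level $t$. Let $\gamma_j^+$ and $\gamma_j^-$ be the paths in the $j$th cross that join $a_1$ to $a_3$ and $a_2$ to $a_4$, respectively. We may take them polygonal and in general position. They then meet an odd number of times.

Define a graph $G^+$ whose vertices are the components of $\{u>t+3\varepsilon\}$ and whose $j$th edge joins the components containing the ends of $\gamma_j^+$. Loops are allowed. Define $G^-$ in the same way from $\{u<t-3\varepsilon\}$ and the paths $\gamma_j^-$. Regard both cycle spaces as subspaces of $\mathbb Z_2^k$.

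A cycle of $G^+$ is realized by a closed curve made of its paths $\gamma_j^+$ and of paths in $\{u>t+3\varepsilon\}$. A cycle of $G^-$ is realized similarly. By the inequalities defining a cross, two such curves can meet only at points of $\gamma_j^+\cap\gamma_j^-$. Two closed plane curves have even intersection number, so the two cycles share an even number of indices.

The cycle spaces are thus orthogonal, and their dimensions add up to at most $k$. Let the rank of a graph be the number of its vertices minus the number of its components. We obtain
$$\operatorname{rank}G^++\operatorname{rank}G^-\ge k.\tag{A.1}$$
In case (b) both ranks vanish, so $k=0$.

For (a), we count mergers of components, as in the theory of persistence [9]. Split the levels $t\in\varepsilon\mathbb Z$ into five classes modulo $5\varepsilon$, and fix one class. As $t$ decreases through this class, we pass at each step from $\{u>t+3\varepsilon\}$ to $\{u>t-2\varepsilon\}$. Components joined by an edge of $G^+$ merge at this step. Hence the number of components lost through mergers is at least $\operatorname{rank}G^+$.

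Every newly appearing component contains a new point of local maximum. The process starts with no components and ends with one. So the sum of $\operatorname{rank}G^+$ over the class is at most the number of local maxima minus one. The same holds for $G^-$ and the local minima. By (A.1), each class contains at most $\nu-2$ crosses, and (a) follows. $\square$
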